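# Sharp Limits on the Block Length in Symmetric Divide-and-Conquer Bayesian Inference for Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Srivastava split $n=Km$ observations from a hidden Markov model into $K$ blocks, condition each block on its predecessor, and require $K=o(\rho^{-m})$ for a mixing coefficient $\rho$. We study how far this requirement can be relaxed by combination rules that are symmetric in the subsets and make no pass through the full data. Our models are stationary, with at most $S$ hidden states, Doeblin constant at least $1-\rho=1/\tau$, and transition probabilities at least $\epsilon$. We have two main results. First, if $S$ may grow linearly with $m$ and $\epsilon$ may decrease, then the exponent in $\rho^{-m}$ is exact. Second, the smallest block length that recovers the posterior distribution in every two-point family has order
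$$\tau\min\{\log n,\ S\log(1/\epsilon)\},$$
provided that $S$ and $\tau$ exceed an absolute constant, $\epsilon\le(S\tau)^{-2}$, and $n$ exceeds $\log S$ and a fixed power of $\tau$. Below this order there is a one-parameter model in which the full data determine the parameter and the unordered subsets reveal almost nothing about it. Above it, the geometric mean of the subset posteriors is accurate. The upper bound extends to finite parameter sets and to scores of smooth finite-alphabet models.

## 1 Introduction

Divide-and-conquer methods for hidden Markov models (HMMs) cut a long series into blocks and analyze the blocks in parallel. Short blocks are cheap to analyze, but they discard dependence between distant observations. We ask how short the blocks can be.

The setup is that of Wang and Srivastava [18], whose method has three steps.

1. Cut $Y_1^n$ into consecutive blocks $Y_{[1]},\ldots,Y_{[K]}$ of length $m$, and set $Y_{[0]}=\emptyset$.
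2. On subset $j$, sample from the distribution proportional to
$$\Pi(d\theta)\,\{p_\theta(Y_{[j]}\mid Y_{[j-1]})\}^K. \tag{1.1}$$
3. Combine the $K$ samples.

They prove asymptotic normality when $K=o(\rho^{-m})$. They describe this condition as rate-optimal, although they prove no converse, and suggest that the number of states affects accuracy only through $\rho$.

Our first contribution is a converse that covers every symmetric combination rule. With $\rho$ defined by the Doeblin constant, $K\rho^m\log S\to0$ is sufficient for any prior. For any $\alpha>0$, all symmetric rules can fail once $K\rho^{(1+\alpha)m}\to\infty$, in models with $O(m)$ states.

Our second contribution shows where this obstruction ends. The condition on $K$ asks for blocks of length about $\tau\log K$. In the parameter range given in the abstract, that order is necessary until $\log K$ reaches the order of $S\log(1/\epsilon)$. For two-point families, blocks of length $C\tau S\log(1/\epsilon)$ then suffice for every $K$. The mixing time, the number of states and $\log(1/\epsilon)$ therefore enter the worst case as a product, and none of the three factors can be removed.

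Block likelihoods go back at least to Rydén [14]. Ou, Sen and Dunson [12] give divide-and-conquer guarantees for regular time series models. Aicher et al. [2] and Fischer [6] control the truncation of the past through forgetting of the filter. These are sufficient conditions. Sharan et al. [15] obtain upper and lower bounds on the memory needed for prediction, measured in absolute error. An absolute error accumulates over the $K$ blocks, so removing $K$ requires an error that is small relative to the distance between the competing models.

The closest relative bound that we know is due to Abraham, Gassiat and Naulet [1]. For two-state chains near independence, they bound the Kullback–Leibler rate by the squared distance between the laws of three consecutive observations. Classically, $2S-1$ consecutive observations determine the law of an $S$-state HMM [13]. Theorem 3.2 shows that windows of that length can still lose almost all the information.

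Our constructions borrow parity encodings from hardness results for HMMs [10, 15], and the exchange of repeated substrings from sequence assembly [11, 17]. The upper bound uses parallel sums of matrices [3, 4] and the path cancellation of Lindström, Gessel and Viennot [7].

## 2 Symmetric Divide-and-Conquer Inference in HMMs

### 2.1 Setup and Background

An HMM consists of a stationary finite Markov chain $\{X_t\}$ and observations $\{Y_t\}$. The chain has transition matrix $Q$ and stationary law $r$. Given the chain, the observations are independent and $Y_t$ has density $g(\cdot\mid X_t)$. We write $p(v)$ for the density of a string $v$ of consecutive observations. A family $\{P_\theta:\theta\in\Theta\}$ of HMMs with a common dominating measure, together with a prior $\Pi$, defines the true posterior $\Pi(\cdot\mid Y_1^n)$. Throughout, $n=Km$ with $K\ge2$.

### 2.2 Combination Schemes

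Let $\mathcal T$ be the unordered multiset of the $K$ pairs $(Y_{[j-1]},Y_{[j]})$. A *symmetric rule* is a possibly randomized probability measure $\hat\Pi$ on $\Theta$ that depends on the data only through $\mathcal T$. It may use the model, the prior and unlimited computation. Its risk is
$$\mathcal R(\hat\Pi)=\mathbb E\,\|\hat\Pi-\Pi(\cdot\mid Y_1^n)\|_{\rm TV},$$
where $\theta\sim\Pi$ and $Y_1^n\sim P_\theta$.

Any scheme that treats the subset posteriors (1.1) exchangeably is symmetric. Examples are quantile averaging [9], double-parallel Monte Carlo [19], and the schemes of [18] centered at the average of the subset means. Centering at the full-data maximum likelihood estimator is not covered, because it uses a pass through the ordered data. Some restriction of this kind is necessary: multiplying the blocks' transfer matrices in order gives the exact likelihood for every $m$ [8].

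Our upper bounds concern the *product posterior*
$$\tilde\Pi(d\theta\mid Y_1^n)\propto\Pi(d\theta)\,\tilde p_\theta(Y_1^n),\qquad \tilde p_\theta(Y_1^n)=\prod_{j=1}^Kp_\theta(Y_{[j]}\mid Y_{[j-1]}).$$
It is the normalized geometric mean of the densities (1.1), so it is symmetric. The function $\tilde p_\theta$ is itself a probability density.

## 3 Theoretical Properties

### 3.1 Setup

Let $S\ge2$, $\tau\ge1$, $0<\epsilon\le1/(S\tau)$ and $\rho=1-1/\tau$. The class $\mathcal H(S,\tau,\epsilon)$ is defined by three assumptions.

- $(A_1)$ There are at most $S$ hidden states, and every $y$ has $g(y\mid x)>0$ for some state $x$.
- $(A_2)$ The Doeblin constant satisfies $\sum_{x'}\min_xQ(x,x')\ge1/\tau$.
- $(A_3)$ Every entry of $Q$ is at least $\epsilon$.

With exactly $S$ states, $(A_3)$ implies $(A_2)$ for $\tau=1/(S\epsilon)$, so the constraint on $\epsilon$ is harmless. Our $\rho$ is no larger than the coefficient used in [18]. We assume neither identifiability nor bounded ratios of emission densities. We also avoid Assumption $(A_8)$(iii) of [18], under which the prediction filter converges to $r$. By stationarity and the tower property, that assumption forces the observations to be independent.

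The letters $c$ and $C$ denote positive absolute constants whose values may change.

### 3.2 Main Results

The first theorem identifies the exponent in the restriction on $K$.

**Theorem 3.1.**

*(i) For every family in $\mathcal H(S,\tau,\epsilon)$ and every prior, $\mathcal R(\tilde\Pi)\le(K\rho^m\log S)^{1/2}$.*

*(ii) Fix $\rho\in(0,1)$ and $\alpha\in(0,1]$. Let $m\to\infty$ and $K\rho^{(1+\alpha)m}\to\infty$. There are two-point families in $\mathcal H(S,\tau,n^{-2}/S)$, with $S\le4m+4$, such that under the uniform prior every sequence of symmetric rules has $\liminf\mathcal R(\hat\Pi)\ge\alpha/(2e)$.*

The example in part (ii) spends a state on each unit of time. Our main lower bound uses far fewer states, and the failure is complete. Define
$$m_*=\tau\min\{\log n,\ S\log(1/\epsilon)\}.$$

**Theorem 3.2.** *Suppose that $S,\tau\ge C$, $\epsilon\le(S\tau)^{-2}$ and $n\ge\tau^C$. There are a number $\delta\le e^{-cm_*/\tau}$ and a family $\{P_\theta:\theta\in[-1,1]\}\subset\mathcal H(S,\tau,\epsilon)$ on a four-letter alphabet with the following properties, for every $m\le cm_*$ that divides $n$.*

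*(i) An estimator based on $Y_1^n$ satisfies $P_\theta(|\hat\theta-\theta|>\delta)\le4\delta$ for all $\theta$.*

*(ii) For all $\theta$, the laws of $\mathcal T$ under $P_\theta$ and $P_0$ are within $4\delta$ in total variation.*

*(iii) Every symmetric rule has $\mathcal R(\hat\Pi)\ge1-14\delta$ under the uniform prior on $[-1,1]$, and $\mathcal R(\hat\Pi)\ge\frac12-12\delta$ under the uniform prior on $\{-1,1\}$.*

The next theorem gives a block length that works for every number of subsets.

**Theorem 3.3.** *Let $\{P_\theta\}\subset\mathcal H(S,\tau,\epsilon)$ and $m\ge C\tau S\log(1/\epsilon)$. The following hold for every $K$.*

*(i) If $\Theta$ is finite, then $\mathcal R(\tilde\Pi)\le3|\Theta|e^{-cm/\tau}$ for every prior.*

*(ii) Suppose that the alphabet is finite, $\Theta\subset\mathbb R^d$ is open, and $Q_\theta$ and $g_\theta$ are differentiable. The scores $s_n=\nabla\log p_\theta(Y_1^n)$ and $\tilde s_n=\nabla\log\tilde p_\theta(Y_1^n)$ satisfy*
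$$\mathbb E_\theta(s_n-\tilde s_n)(s_n-\tilde s_n)^{\rm T}\preceq e^{-cm/\tau}\,\mathbb E_\theta s_ns_n^{\rm T}.$$

Part (ii) is a relative bound in every direction, including directions in which the Fisher information is arbitrarily small.

Let $\mathcal R^*$ be the supremum of $\inf_{\hat\Pi}\mathcal R(\hat\Pi)$ over two-point families in $\mathcal H(S,\tau,\epsilon)$ with the uniform prior, where the infimum is over symmetric rules. Theorems 3.1(i), 3.2(iii) and 3.3(i) together determine the order of the minimax block length.

**Corollary 3.1.** *Under the conditions of Theorem 3.2 and $n\ge\log S$,*
$$\mathcal R^*\ge\tfrac12-12e^{-cm_*/\tau}\ \text{ if } m\le cm_*,\qquad \mathcal R^*\le6e^{-cm/\tau}\ \text{ if } m\ge Cm_*.$$

## 4 Examples

### 4.1 A Delayed Sign

This example proves Theorem 3.1(ii). Let $\theta\in\{-1,1\}$, $k=\lceil(1+\alpha)m\rceil$ and $\lambda=n(1-\rho)\rho^k$.

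At each time, independently with probability $1-\rho$, the process emits a fresh uniform sign, called an *announcement*. A time is *due* if the latest announcement $\sigma$ occurred exactly $k$ steps earlier. At a due time the process emits the *reading* $2\theta\sigma$ with probability $1/\lambda$. At all other times it emits 0.

The hidden state records $\sigma$ and its age, capped at $k+1$. There are $2(k+2)\le4m+4$ states, and the Doeblin constant is at least $1-\rho$.

### 4.2 A Parity of Slowly Certified Signs

This example proves Theorem 3.2. It depends on an integer $N$ and on numbers $\eta\le1/\tau$ and $\vartheta\le1$. Put $a=6/\tau$, $b=600/\tau$ and $\xi=\eta/\tau$.

The hidden state is $(z,R)$, where $z\in\{\mathsf f,\mathsf s,*,+1,-1\}$ and the *register* $R$ lies in $\{-N,\ldots,N\}$. We set $R=1$ whenever $z=*$. The observation is 0 if $z\in\{\mathsf f,\mathsf s\}$ and is $z$ otherwise. Nonzero observations are *events*, and $\pm1$ are *signs*. The next state $(z',R')$ is drawn as follows.

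1. With probability $\xi$ the chain *jumps*: $z'$ and $R'$ are uniform, with $R'$ set to 1 if $z'=*$. Otherwise rules 2 and 3 apply.
2. From $z=\mathsf s$, an event occurs with probability $a$, and otherwise $z'=\mathsf s$. From any other $z$, an event occurs with probability $b$, $z'=\mathsf s$ with probability $\xi$, and otherwise $z'=\mathsf f$. Without an event, $R'=R$.
3. At an event, $z'$ is uniform on $\{*,+1,-1\}$, except that from $(\mathsf s,\pm N)$ the sign $y$ has probability $(1+\vartheta\theta y\operatorname{sgn}R)/3$. After a sign, $R'=z'\operatorname{sgn}(R)(|R|+1)$ if $z=\mathsf s$ and $0<|R|<N$, and $R'=0$ otherwise.

There are at most $10N+5$ states. Every transition has probability at least $\xi/(10N+5)$, and every state moves to $*$ with probability at least $1/\tau$.

The parameter biases the product of the $N$ signs that follow a $*$, but only if each of them is emitted from the rare slow state $\mathsf s$. An observer becomes confident that the chain was in $\mathsf s$ only after a silence of order $\tau\log(1/\eta)$. The information therefore lies in stretches of length about $N\tau\log(1/\eta)$. Any much shorter piece of such a stretch also occurs many times elsewhere.

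## 5 Discussion

The lower bounds are worst-case statements. Their models depend on $n$, have zeros among their emission probabilities, and involve large constants that we have not optimized. They do not say that a fixed, well-conditioned HMM needs long blocks. The upper bounds concern the product posterior itself and leave Monte Carlo error aside.

Two questions remain. One is the exact order of the block length when $(S\tau)^{-2}<\epsilon\le(S\tau)^{-1}$. The other is a version of Theorem 3.3(i) for continuous priors that is uniform in $n$. For such priors we have proved only Theorem 3.1(i) and the score bound.

## Appendix A: Technical Lemmas

Write $\mathsf I$ for mutual information. The use of relative entropy to study filter stability goes back to [5].

**Lemma A.1.** *Every model in $\mathcal H(S,\tau,\epsilon)$ has the following properties.*

*(a) For every string $v=y_1^l$ and state $x$, we have $0<\epsilon\,p(v)\le p(v\mid X_0=x)\le p(v)/\epsilon$.*

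*(b) Let $\phi$ and $\psi$ be functions of $(Y_s)_{s\le0}$ and $(Y_s)_{s\ge t}$, with $t\ge1$. Then $|\operatorname{Cov}(\phi,\psi)|\le\epsilon^{-1}\rho^t(\operatorname{Var}\phi\operatorname{Var}\psi)^{1/2}$. For indicators, $\operatorname{Cov}(\phi,\psi)\le\rho^t\,\mathbb E\phi$.*

*(c) If $W$ is $X_0$ or a function of $(Y_s)_{s\le0}$, then $\mathsf I(W;X_t\mid Y_1^t)\le\rho^t\log S$.*

*Proof.* Part (a) follows from $(A_1)$ and $\epsilon\le Q(x,x')/r(x')\le1/\epsilon$. By $(A_2)$, $Q=(1-\rho)\mathbf 1\nu+\rho Q_1$ for a probability vector $\nu$ and a stochastic matrix $Q_1$. Hence $\|Q^t(x,\cdot)-r\|_{\rm TV}\le\rho^t$, which with $r\ge\epsilon$ gives (b).

The same decomposition and joint convexity show that $Q$ contracts relative entropy by the factor $\rho$. Therefore
$$\mathsf I(W;X_t\mid Y_1^t)\le\mathsf I(W;X_t,Y_t\mid Y_1^{t-1})=\mathsf I(W;X_t\mid Y_1^{t-1})\le\rho\,\mathsf I(W;X_{t-1}\mid Y_1^{t-1}).$$
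Since $\mathsf I(W;X_0)\le\log S$, this proves (c). $\square$

The next lemma supplies the linear dependence on $S$. Bounds through the minimal polynomial of the second-moment map, as in [16], would involve up to $D^2$ terms.

**Lemma A.2.** *Let $A_1,A_2,\ldots$ be i.i.d. $D\times D$ random matrices with $\mathbb E\|A_1\|_{\rm op}^2\le1/(4\mu)$, where $\mu\ge1$. Let $x,y$ be square-integrable random vectors, independent of each other and of the matrices. Then $\phi_k=\mathbb E(x^{\rm T}A_1\cdots A_ky)^2$ satisfies*
$$\phi_k\le2\mu^{8D-k}\sum_{0\le j<8D}\phi_j\qquad\text{for all }k\ge0.$$

*Proof.* Put $\Psi(X)=\mu\,\mathbb E(A_1XA_1^{\rm T})$ and $G_j=\Psi^j(\mathbb Eyy^{\rm T})$. The series $U=\sum_{j\ge0}G_j$ and $X=\sum_{j\ge0}3^jG_j$ converge and have the same range. They satisfy $\Psi(U)\preceq U$ and $\Psi(X)\preceq X/3$. The first inequality shows that $A_1$ preserves the range almost surely. Restrict to this range and choose coordinates in which $U$ is the identity $I$.

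For $\lambda>0$, the parallel sum has the variational form
$$z^{\rm T}\lambda X(X+\lambda I)^{-1}z=\min_{u+v=z}\big(u^{\rm T}Xu+\lambda v^{\rm T}v\big).$$
Given $z=u+v$, apply this to $A_1^{\rm T}z=A_1^{\rm T}u+A_1^{\rm T}v$ and take expectations. Minimizing over $u$ and $v$ then gives
$$\Psi\{X(X+\lambda I)^{-1}\}\preceq(X/3)(X/3+\lambda I)^{-1}.$$

Let $\lambda_i$ be the eigenvalues of $X$ and put $F(t)=\sum_it/(t+\lambda_i)$. When $t$ moves from $\lambda_i$ to $\lambda_i/3$, the $i$th term falls from $1/2$ to $1/4$ and no term increases. Hence
$$\Psi\{F(X)\}\preceq F(X/3)\preceq F(X)-I/4.$$
Telescoping gives $\sum_j\Psi^j(I)\preceq4F(X)\preceq4DI$. The terms of this sum decrease, so $\sum_{j\ge8D}G_j=\Psi^{8D}(I)\preceq I/2$. Thus $G_k\preceq U\preceq2\sum_{j<8D}G_j$. Return to the original coordinates and take the trace against $\mathbb Exx^{\rm T}$. $\square$

## Appendix B: Proof of Theorem 3.1

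### B.1 Proof of Theorem 3.1(i)

By the chain rule, data processing and Lemma A.1(c),
$$\mathrm{KL}(p_\theta\,\|\,\tilde p_\theta)=\sum_{j=3}^K\mathsf I\big(Y_{[j]};Y_1^{(j-2)m}\mid Y_{[j-1]}\big)\le K\rho^m\log S.$$
The same bound holds for the joint laws $\Pi(d\theta)p_\theta$ and $\Pi(d\theta)\tilde p_\theta$. By the chain rule it also holds for the expected divergence between their posteriors. Pinsker's and Jensen's inequalities finish the proof. $\square$

### B.2 Proof of Theorem 3.1(ii)

Use the model of Section 4.1. Mixing $Q$ with the uniform matrix, with weight $n^{-2}$, gives $(A_3)$ and preserves $(A_2)$. It changes the law of $(\theta,Y_1^n)$, and hence every risk, by $o(1)$. We therefore work with the unmixed model.

*Step 1: Show that a single reading, separated from its announcement, has probability tending to $\alpha/e$.* Call a time $t\in(k,n]$ *split* if a whole block lies strictly between $t-k$ and $t$. This holds for $k-m$ of the $m$ residues of $t$.

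The events that two distinct times are due are either disjoint or independent, so any count of due times has variance at most its mean. Since $\lambda/m\to\infty$, there are $(1+o_P(1))\lambda$ due times, of which $(\alpha+o_P(1))\lambda$ are split. Let $\mathcal E$ be the event that there is exactly one reading and that it occurs at a split time. Then $\mathbb P(\mathcal E)\to\alpha/e$. On $\mathcal E$ the true posterior is the point mass at $\theta$.

*Step 2: Show that $\mathcal T$ does not locate the announcement.* On $\mathcal E$, let $o$ be the position of the reading's announcement within its block. Cut the data at each block boundary where the right block is zero and the last nonzero symbol of the left block is an announcement at position $o$. Call the pieces $F_0,\ldots,F_J$.

Every due time in $(k,n]$ that is congruent to the reading's time modulo $m$ produces a cut. The probability of a reading in a residue class with at most $M$ due times is at most $mM/\lambda\to0$. Hence $J\to\infty$ in probability on $\mathcal E$.

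Permuting $F_1,\ldots,F_{J-1}$ preserves $\mathcal T$, the event $\mathcal E$, and the age of the latest announcement at every symbol. It therefore preserves the marginal probability of the data. Under a uniform permutation, the piece preceding the one with the reading is uniform among $J-1$ pieces. Given the unsigned data, the final announcements of these pieces are independent uniform signs.

Now $\theta$ is the sign of the reading times that final announcement. Its average over the permutations therefore has conditional mean square $1/(J-1)$. Since $\hat\Pi$ is unchanged by the permutations, $\mathbb E[\hat\Pi(\{\theta\});\mathcal E]\le\mathbb P(\mathcal E)/2+o(1)$. Thus $\mathcal R(\hat\Pi)\ge\mathbb P(\mathcal E)/2-o(1)$. $\square$

## Appendix C: Proof of Theorem 3.2

*Step 1: Choose the parameters.* Use the model of Section 4.2 with
$$L=\min\Big\{\tfrac12\log\tfrac1\epsilon,\ \tfrac{\log n}{14400}\Big\},\qquad \eta=e^{-L},\qquad N=\Big\lfloor\min\Big\{\tfrac S{11},\ \tfrac{\log n}{2L}\Big\}\Big\rfloor.$$
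Put $\delta=\eta^{N/200}$ and $T=L/(4b)$. When $C$ is large, we have $\sqrt\epsilon\le\eta\le1/\tau$, $N\ge7200$ and $NL\ge m_*/(44\tau)$. The model has at most $S$ states, and its transition probabilities are at least $\eta/(S\tau)\ge\epsilon$. Moreover, $\delta\le e^{-cm_*/\tau}$ and, for $m\le cm_*$ with $c$ small,
$$n\ge\delta^{-400},\qquad \max(2^N,\tau)\le1/\delta,\qquad m\le NT/7200\le\delta^{-2}. \tag{C.1}$$
We choose $\vartheta$ in Step 3.

*Step 2: Compute the likelihood.* A *gap* is the time between successive events. Under $P_0$ the gaps are i.i.d., and the event symbols are independent of them and uniform on $\{*,+1,-1\}$. Let $f(t)$ be the probability that a gap has length $t$. Let $u(t)$ be the probability that it has length $t$, contains no jump, and takes its last step from $\mathsf s$.

The symbols $*$ divide the process into i.i.d. *cycles*. For a cycle with at least $N$ signs, let $t_1,\ldots,t_N$ be its first $N$ gaps, let $\chi$ be the product of its first $N$ signs, and put $G=\prod_iu(t_i)/f(t_i)\le1$. For other cycles put $G=0$. We claim that the observed cycle has likelihood ratio
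$$1+\vartheta\theta\,G\chi \tag{C.2}$$
with respect to $P_0$.

The likelihood ratio of the complete trajectory is the product of $1+\vartheta\theta y\operatorname{sgn}R$ over the non-jump steps from $(\mathsf s,\pm N)$ to a sign $y$. Each such step clears the register. So different steps trace back to different initializations of the register, either at the opening $*$ or at a jump.

Under $P_0$, flipping the register drawn at a jump preserves the law and the observations, and reverses $\operatorname{sgn}R$ in that one factor. Factors that trace back to jumps therefore average to 1. The remaining factor is $1+\vartheta\theta\chi$. It is present exactly when each of the first $N$ gaps has no jump and ends in a sign emitted from $\mathsf s$. Given the observations, this has probability $G$, which proves (C.2).

Let $V$ be the process with the values of the signs erased. By (C.2), the law of $V$ is free of $\theta$. Given $V$, the signs of different cycles are independent, with densities (C.2) relative to uniform signs. This remains true of the stationary process, because the length bias of the cycle covering the origin depends only on $V$.

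*Step 3: Show that long cycles carry the information.* From a state with $z\ne\mathsf s$, a step enters $\mathsf s$ with probability at most $2\xi$ and ends the gap with probability at least $b$. A gap therefore visits $\mathsf s$ with probability at most $2\xi/b\le\eta$. Consequently
$$\sum_tu(t)\le\eta,\qquad u(t)\le a\eta,\qquad \mathbb P(\text{gap}>t)\le\eta+e^{-bt}.$$
Paths that stay in $\mathsf f$ give $f(t)\ge be^{-2bt}$. Hence, for small $\eta$,
$$\sum_{t\le T}u(t)^2/f(t)\le\eta^{3/2},\qquad \mathbb P(\text{gap}>T)\le\eta^{1/5}.$$

Let $T'=\lceil L/b\rceil$. Consider paths that, without jumping, enter $\mathsf s$, stay for $T'$ further steps, and eventually leave by an event. These three stages have probabilities at least $\xi/(2b)$, $e^{-2aT'}$ and $1/2$. Thus $\sum_{t>T'}u(t)\ge c\eta^{1.02}$, while $\mathbb P(\text{gap}>T')\le2\eta$. By Cauchy–Schwarz,
$$\iota:=\sum_tu(t)^2/f(t)\ge c\eta^{1.04}\ge\tfrac32\eta^{1.1}.$$

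Call a cycle *long* if it has at least $N$ signs and at least $N/2$ of $t_1,\ldots,t_N$ exceed $T$. Put $I=\mathbb EG^2=(2\iota/3)^N$. Under the law tilted by $G^2$, these gaps are independent and each is at most $T$ with probability at most $\eta^{0.4}$. A union bound over subsets of the gaps now gives
$$I\ge\delta^{220},\quad \mathbb EG\le\delta^{200},\quad \mathbb P(\text{long})\le\delta^{19},\quad \mathbb E[G^2;\text{not long}]\le\delta^{39}I. \tag{C.3}$$
Set $\vartheta=\delta^{-3}(nI)^{-1/2}$. By (C.1), $\vartheta\le\delta^{87}$.

*Step 4: Prove part (i).* Summing over complete cycles in $[1,n]$, put $J=\sum G^2$ and $\hat\theta=\sum G\chi/(\vartheta J)$, with $\hat\theta=0$ if $J=0$. Given $V$ with $J>0$, this estimator is unbiased with variance at most $1/(\vartheta^2J)$.

Let $M=\lfloor n\delta^2\rfloor$. The $(M+1)$th symbol $*$ arrives at expected time at most $2n\delta$. So the first $M$ complete cycles fit in $[1,n]$ except with probability $2\delta$. By Chebyshev's inequality, their values of $G^2$ sum to at least $MI/2$ except with probability $4/(MI)\le\delta$. On these events $\vartheta^2J\ge\delta^{-4}/4$, and Chebyshev's inequality again gives (i).

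*Step 5: Remove the bias outside long cycles.* The *span* of a long cycle runs from its opening $*$ to its $N$th sign. Call the cycle *active* if its span lies in $[1,n]$. Let $P_\theta^\circ$ be the law of $Y_1^n$ obtained by keeping the factors (C.2) only for active cycles.

Given $V$, removing one factor costs at most $\vartheta^2G^2$ in relative entropy. Cycles whose $N$th sign comes after time $n$ do not affect $Y_1^n$. At most one relevant cycle opens before time 1. By (C.3), the expected total cost is at most
$$\vartheta^2(1+n\delta^{39}I)\le\delta^{174}+\delta^{33}.$$
The laws of $Y_1^n$ under $P_\theta$ and $P_\theta^\circ$ are therefore within $\delta$.

*Step 6: Find a common pattern inside every active cycle.* Put $q=1+m/T\le N/3600$. The *context* of an interior block that contains a sign is the triple formed by the block and its two neighbors, with the value of the middle block's first sign erased. A context is *sparse* if it has at most $16q$ events.

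An active span contains $N+1$ events. At least $N/2$ of its signs end a gap longer than $T$, and a block holds at most $q$ of these. So at least $N/(2q)-4\ge N/(4q)$ blocks contain a sign and lie inside the span together with both neighbors. Their triples contain at most $3(N+1)\le4N$ events in total. One of these blocks therefore has a sparse context. Call the first such block *designated*. This choice depends only on $V$.

Under $P_0$, from any state, each event symbol has probability at least $1/\tau$ and the symbol 0 has probability at least $e^{-2b}$. Every sparse context thus has probability at least
$$\tau^{-16q}e^{-6bm}\ge\eta^{18q}\ge\delta.$$
In particular there are at most $1/\delta$ sparse contexts.

The number of even-numbered blocks with a given sparse context has mean $\mu\ge K\delta/3\ge n\delta^3/3$. By Lemma A.1(b), its variance is at most $3\tau\mu$. Chebyshev's inequality and a union bound show that all these numbers are at least $n\delta^3/6$, except with probability $36/(n\delta^5)\le\delta$.

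Call an even-numbered interior block *free* if it contains a sign and meets no active span. By (C.3), there are at most $n\delta^{18}$ active cycles except with probability $\delta$. Each span meets at most $N+1\le1/\delta$ nonzero blocks. Hence, with $P_0$-probability at least $1-2\delta$,
$$\text{every sparse context belongs to at least } n\delta^4 \text{ free blocks.} \tag{C.4}$$

*Step 7: Prove part (ii).* Draw $Y\sim P_0$. For each active cycle, toss an independent coin with success probability $\vartheta|\theta|G$. On success, reset the first sign of the designated block so that $\chi=\operatorname{sgn}\theta$. The resulting sequence $Y^\circ$ has law $P^\circ_\theta$. By (C.3), the expected number of successes is at most $\vartheta n\,\mathbb EG\le\sqrt n\,\delta^{87}$.

Condition on $V$, the coins, and all signs except the first signs of free blocks. Among the free and designated blocks, no two are adjacent. Their contexts are therefore fixed by the conditioning and agree in $Y$ and $Y^\circ$.

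For each context, count the free or designated blocks having that context and first sign $+1$. The multiset $\mathcal T$ is the same function of these counts for $Y$ as for $Y^\circ$. For both sequences, the counts are independent symmetric binomial variables, from the free blocks, plus constants, from the designated blocks. The constants differ only at sparse contexts, and by a total of at most the number of successes.

Shifting a $\mathrm{Bin}(k,1/2)$ law by one changes it by at most $k^{-1/2}$ in total variation. By (C.4), the laws of $\mathcal T$ under $P_0$ and $P^\circ_\theta$ differ by at most
$$2\delta+\sqrt n\,\delta^{87}/(n\delta^4)^{1/2}\le3\delta.$$
Together with Step 5, this proves (ii).

*Step 8: Prove part (iii).* If $\theta'$ is drawn from the true posterior, then $(\theta',Y_1^n)$ and $(\theta,Y_1^n)$ have the same law. By (i), the interval $[\theta-2\delta,\theta+2\delta]$ has expected posterior mass at least $1-8\delta$.

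Suppose $\mathcal T$ were drawn from $P_0$, independently of $\theta$. The expected $\hat\Pi$-mass of this interval would then be at most $2\delta$ under the first prior and at most $1/2$ under the second. By (ii), the actual expected mass exceeds these bounds by at most $4\delta$. Subtracting gives (iii). $\square$

## Appendix D: Proof of Theorem 3.3

Put $B=1/\epsilon$, so that $B\ge\max(2,S,\tau)$. Fix two models $P,P'$ in the class, and use primes for quantities of $P'$. Let
$$h^2=\int(\sqrt p-\sqrt{p'})^2$$
be the squared Hellinger distance between their laws on one block. For an absolute constant $\gamma$ chosen below, set $\kappa=B^{-2\gamma-11}$ and $\ell=\lceil\tau\log(1/\kappa)\rceil$.

### D.1 A Relative Forgetting Bound

**Lemma D.1.** *Suppose $m\ge17S\ell$ and $h^2\le\kappa$. Let $v_0,\ldots,v_{k+1}$ be consecutive strings of observations, with $k\ge1$. Suppose $v_1,\ldots,v_k$ have length $\ell$ and the two end strings have lengths between $1$ and $\ell$. Put*
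$$R=\frac{p(v_{k+1}\mid v_0,\ldots,v_k)}{p(v_{k+1}\mid v_1,\ldots,v_k)},\qquad \zeta=\log(R/R').$$
*Then $\mathbb E_P\zeta^2+|\mathbb E_P\zeta|\le B^{CS-k}h^2$.*

*Proof.* Below, $C_0$ denotes absolute constants that do not depend on $\gamma$. Let $\nu$ make the strings independent, each with the average of its laws under $P$ and $P'$. Let $f(v)$ and $f'(v)=2-f(v)$ be the densities of these two laws with respect to the average. Then $d=|f-f'|$ satisfies $\mathbb E_\nu d^2\le4h^2$.

*Step 1: Expand the likelihood.* For a string $v$ of length $l$, define
$$M_v(x,x')=\frac{p(v,X_l=x'\mid X_0=x)}{p(v)},\qquad \pi_v=rM_v,\qquad \beta_v=M_v\mathbf 1,\qquad A_v=M_v-\beta_v\pi_v.$$
For $i\le j$, put $Z_{ij}=p(v_i\cdots v_j)/\prod_{l=i}^jp(v_l)$. By Lemma A.1(a), $B^{i-j}\le Z_{ij}\le B^{j-i}$. For $i<j$, put
$$w_{ij}=\pi_{v_i}A_{v_{i+1}}\cdots A_{v_{j-1}}\beta_{v_j}.$$
Substituting $M_v=\beta_v\pi_v+A_v$ in $Z_{ij}=rM_{v_i}\cdots M_{v_j}\mathbf 1$ gives
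$$Z_{ij}=\sum_{i=i_0<\cdots<i_s=j}w_{i_0i_1}\cdots w_{i_{s-1}i_s}. \tag{D.1}$$
Equivalently, the upper triangular matrices $Z$ and $w$ satisfy $Z=(I-w)^{-1}$. So $w_{ij}$ is a signed sum of $2^{j-i-1}$ products of entries of $Z$, over intervals that subdivide $[i,j]$.

*Step 2: Show that the matrices $A_v$ are small.* Write $|A|$ for the sum of the absolute entries of $A$. We have
$$r(x)A_v(x,x')=P(X_0=x,X_l=x'\mid v)-P(X_0=x\mid v)\,P(X_l=x'\mid v).$$
Thus $|A_v|\le2B$. For strings of length $\ell$, Pinsker's inequality and Lemma A.1(c) give $\mathbb E_P|A_v|^2\le2B^3\kappa$. Since $1\le2f+d^2$, it follows that $\mathbb E_\nu|A_v|^2\le12B^3\kappa$. The same holds for $A'_v$. Hence $e(v)=|A_v|+|A'_v|$ satisfies
$$e\le4B,\qquad \mathbb E_\nu e^2\le B^{-2\gamma}/4,\qquad |w_{ij}|,\,|w'_{ij}|\le B\prod_{i<l<j}e(v_l). \tag{D.2}$$

*Step 3: Compare the weights of the two models.* Put $d_{ij}=|w_{ij}-w'_{ij}|$ for $i<j$, and $d_{ii}=d(v_i)$.

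First consider at most $16S+1$ consecutive strings, each of length at most $\ell$. They fit in one block. Their $\nu$-densities $Z_{ij}\prod f$ and $Z'_{ij}\prod f'$ are bounded by $B^{C_0S}$ and are within Hellinger distance $h$. Their mean squared difference is therefore at most $B^{C_0S}h^2$. Because $|1-f|=|1-f'|=d/2$, a bound of the same form holds for $Z_{ij}-Z'_{ij}$. By Step 1, it also holds for $d_{ij}$.

In general,
$$w_{ij}-w'_{ij}=(\pi_{v_i},\,-\pi'_{v_i})\prod_{i<l<j}\begin{pmatrix}A_{v_l}&0\\0&A'_{v_l}\end{pmatrix}\begin{pmatrix}\beta_{v_j}\\ \beta'_{v_j}\end{pmatrix}.$$
Lemma A.2 applies with $D\le2S$ and $\mu=B^\gamma$. It reduces this product to products with fewer than $16S$ matrices, which we have just bounded. For all $i\le j$ we obtain
$$\mathbb E_\nu d_{ij}^2\le\Gamma B^{-\gamma(j-i+1)},\qquad \Gamma=B^{CS}h^2,$$
where $C$ depends on $\gamma$.

Let $e_{ij}$ be the product of $e(v_l)$ over $l\in[1,k]\setminus[i,j]$, and put $\Xi=\sum_{i\le j}d_{ij}^2e_{ij}$. Independence and (D.2) give
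$$\mathbb E_\nu\Xi\le(k+2)^2\,\Gamma B^{-\gamma k}. \tag{D.3}$$

*Step 4: Bound the second moment.* We have $R-1=U/(Z_{0,k}Z_{1,k+1})$, where
$$U=Z_{0,k+1}Z_{1,k}-Z_{0,k}Z_{1,k+1}.$$
By (D.1), $U$ is a signed sum over pairs of increasing paths from $\{0,1\}$ to $\{k,k+1\}$. Exchanging the tails at the first common vertex cancels all pairs that share a vertex. In each remaining pair, every $l\in[1,k]$ is skipped by at least one path, and so contributes a factor $e(v_l)$ in (D.2).

There are at most $4^k\cdot2$ pairs, each with at most $2k+2$ factors. Replacing the factors by their primed versions one at a time gives
$$|U'|\le B^{C_0k}\prod_{l=1}^ke(v_l),\qquad |U-U'|\le B^{C_0k}\sum_{i<j}d_{ij}e_{ij}.$$
Put $\Sigma=\sum_{i\le j}d_{ij}$. By (D.1), every entry of $Z-Z'$ is at most $B^{C_0k}\Sigma$ in absolute value. Thus $|R-R'|\le B^{C_0k}(|U-U'|+\Sigma|U'|)$. Using $e\le4B$ and Cauchy–Schwarz,
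$$(R-R')^2+\Sigma^2|R'-1|\le B^{C_0k}\,\Xi. \tag{D.4}$$
Lemma A.1(a) gives $R,R'\in[B^{-2},B^2]$, and $dP/d\nu\le B^{C_0k}$. Hence $\mathbb E_P\zeta^2\le B^{C_0k}\,\mathbb E_\nu\Xi$.

*Step 5: Bound the mean.* Condition on $v_1,\ldots,v_k$. Under $P$, the end strings have conditional $\nu$-densities
$$\phi=f(v_0)Z_{0,k}/Z_{1,k},\qquad \psi=f(v_{k+1})Z_{1,k+1}/Z_{1,k},$$
and joint conditional density $\phi\psi R$. The function $R'-1$ integrates to zero against $\phi'$ in $v_0$, and against $\psi'$ in $v_{k+1}$. Therefore
$$\iint\phi\psi(R-R')=-\iint\phi\psi(R'-1)=-\iint(\phi-\phi')(\psi-\psi')(R'-1).$$
Both $|\phi-\phi'|$ and $|\psi-\psi'|$ are at most $B^{C_0k}\Sigma$. Also,
$$0\le R\log(R/R')-(R-R')\le(R-R')^2/R'.$$
Integrating over the middle strings and using (D.4) gives $|\mathbb E_P\zeta|\le B^{C_0k}\,\mathbb E_\nu\Xi$.

By (D.3), $\mathbb E_P\zeta^2+|\mathbb E_P\zeta|\le\Gamma B^{(C_0-\gamma)k}$. Choose $\gamma=C_0+1$. $\square$

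### D.2 Proof of Theorem 3.3(i)

*Step 1: Bound the error in the log-likelihood ratio.* Suppose $h^2\le\kappa$. On $Y_1^n$, put $\Delta=\log(\tilde p'/\tilde p)-\log(p'/p)$. Define
$$\lambda_{t,s}=\log\frac{p(Y_t\mid Y_{t-s}^{t-1})}{p'(Y_t\mid Y_{t-s}^{t-1})}.$$
The density $\tilde p$ conditions $Y_t$ either on its whole past or on at least $m$ predecessors. Hence, for deterministic sets $T_s\subset[1,n]$,
$$\Delta=\sum_{s\ge m}\sum_{t\in T_s}(\lambda_{t,s+1}-\lambda_{t,s}).$$

Let $k=\lfloor s/\ell\rfloor$. Each of $\lambda_{t,s+1}-\lambda_{t,k\ell}$ and $\lambda_{t,s}-\lambda_{t,k\ell}$ is zero or has the form of $\zeta$ in Lemma D.1. Since $\ell\le C\tau\log B$, each increment has second moment and absolute mean at most $B^{CS}e^{-cs/\tau}h^2$.

An increment depends on $s+2$ consecutive observations. By Lemma A.1(b), the inner sum has variance at most $n(2s+3+2B\tau)$ times this bound. Sum the means and the standard deviations over $s$, using $n=Km$ and $\tau\le B$. For $m\ge C\tau S\log B$ with $C$ large, this gives
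$$|\mathbb E_P\Delta|+\operatorname{Var}_P\Delta\le\delta^8Kh^2,\qquad \delta=e^{-cm/\tau}. \tag{D.5}$$
Decreasing $c$ and increasing $C$, we may also assume $\rho^m\le\delta^8$ and $\delta\le\kappa/1000$.

*Step 2: Reduce to pairs of models.* If $K\le\delta^{-4}$, then Theorem 3.1(i) gives $\mathcal R(\tilde\Pi)\le\delta$. Suppose $K>\delta^{-4}$. We show that for every pair of models, with $P$-probability at least $1-2\delta$,
$$\tilde p'/\tilde p\le(1+2\delta)\,p'/p+\delta. \tag{D.6}$$

If $Kh^2\le\delta^{-3}$, then $h^2\le\kappa$, and (D.5) gives $\mathbb E_P|\Delta|\le2\delta^2$. Markov's inequality proves (D.6) in this case.

*Step 3: Prove (D.6) when $Kh^2>\delta^{-3}$.* For $j\ge2$, put
$$W_j=\Big\{\frac{p'(Y_{[j]}\mid Y_{[j-1]})}{p(Y_{[j]}\mid Y_{[j-1]})}\Big\}^{1/2}-1,\qquad \tilde h^2=\mathbb E_PW_j^2.$$
Then $\mathbb E_PW_j=-\tilde h^2/2$.

The law of a block is invariant under its block-to-block kernel. By Lemma A.1(a), the kernel of $P'$ dominates $\epsilon$ times its invariant law, so it contracts squared Hellinger distance by $1-\epsilon$. The triangle inequality gives $h\le\tilde h+(1-\epsilon)^{1/2}h$, so $\tilde h\ge\epsilon h/2$. Consequently $z=(K-1)\tilde h^2\ge112\,\delta^{-2}$.

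Lemma A.1(b) gives $\operatorname{Var}_P\sum_jW_j\le7z$. Thus $\sum_jW_j\le-z/4$ except with probability $112/z\le\delta$. The likelihood ratio of the first block is at most $1/\delta$ except with probability $\delta$. On these events, $\tilde p'/\tilde p\le e^{-z/2}/\delta\le\delta$, which proves (D.6).

*Step 4: Compare the posteriors.* Apply (D.6) with $P=P_\theta$ and every other member of the family as $P'$. Except with probability $2(|\Theta|-1)\delta$,
$$\frac{\Pi(\theta\mid Y_1^n)}{\tilde\Pi(\theta\mid Y_1^n)}\le1+2\delta+\frac{\delta}{\Pi(\theta)}.$$
The risk equals
$$\sum_\theta\Pi(\theta)\,\mathbb E_\theta\Big\{1-\frac{\tilde\Pi(\theta\mid Y_1^n)}{\Pi(\theta\mid Y_1^n)}\Big\}_+,$$
which is at most $2(|\Theta|-1)\delta+2\delta+|\Theta|\delta=3|\Theta|\delta$. $\square$

### D.3 Proof of Theorem 3.3(ii)

Fix $u\in\mathbb R^d$, and let $J_l$ be the Fisher information of $Y_1^l$ in direction $u$. Apply (D.5) to $P_\theta$ and $P_{\theta+tu}$, divide by $t^2$, and let $t\to0$. Both scores have mean zero, and $h^2/t^2\to J_m/4$. Therefore
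$$\mathbb E_\theta\{u^{\rm T}(s_n-\tilde s_n)\}^2\le\delta^8KJ_m/4.$$

Let $H=\sum_ju^{\rm T}\nabla\log p_\theta(Y_{[j]})$. The score of a block is the conditional expectation of $s_n$ given that block, so $\mathbb E_\theta(H\,u^{\rm T}s_n)=KJ_m$. Lemma A.1(b) gives $\operatorname{Var}H\le5KJ_m$. By Cauchy–Schwarz, $J_n\ge KJ_m/5$. The error is thus at most $5\delta^8J_n/4\le\delta J_n$. $\square$
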